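# How Much Can Deduplication Help a Symmetric Data Score?

Claude

*Autonomous unpublished manuscript*

## Abstract

A data score is computed once, gives equal credit to interchangeable points, and is then used to select data under many budgets. A standard remedy for its failures is to deduplicate the pool first. We determine what this pipeline can achieve for monotone submodular valuations on $n$ points. Shapley and leave-one-out (LOO) scores lose a factor $\Omega(n^{1/3})$ under every deduplication. Without deduplication, the best symmetric score loses a factor $(1+o(1))\ln n/\ln\ln n$, and a self-consistent variant of the Shapley score attains this bound. With deduplication, the optimal loss is $\Theta(\sqrt{\ln n/\ln\ln n})$. Deduplication therefore reduces the loss to its square root, and no further. The guarantees need no curvature assumption, and the impossibility results cover every selection rule that respects the order of the scores.

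## 1 Introduction

Data scores serve two purposes. They divide credit among contributors, which calls for equal scores on points that play the same role (Shapley, 1953; Ghorbani & Zou, 2019). They also tell buyers which points to prefer. A market publishes one score per point, so the same ranking must serve a buyer of ten points and a buyer of ten million.

Shapley scores can serve the second purpose poorly (Wang et al., 2024). Anonymous (n.d.) shows that duplicates defeat top-$k$ selection by Shapley or LOO scores even for monotone submodular valuations, and that sampling in proportion to Shapley scores also fails. That paper and Chi et al. (2025) prove guarantees under bounded curvature, but these vanish once a single useful point is redundant. The former recommends deduplicating before scoring. This raises a question: *how well can the best deduplication, followed by the best symmetric score, serve all budgets at once?*

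We first show that the score itself must change. Even an omniscient deduplicator leaves Shapley and LOO with a polynomial loss (Theorem 3.1).

Symmetry alone costs far less. On the full pool, the optimal approximation ratio is $(1+o(1))\ln\ln n/\ln n$ (Theorem 4.1). Proportional sampling attains it after two changes to the Shapley score: gains are measured in relative terms, and coalitions are drawn from the sampling distribution itself (Theorem 4.3).

Our main theorem shows that deduplication raises the optimal ratio to $\Theta(\sqrt{\ln\ln n/\ln n})$ (Theorem 5.1). The square root comes from a conflict between buyers. Small buyers need substitutes removed from the top of the ranking, while large buyers still obtain value from those substitutes.

The closest result we know for arbitrary symmetric scores is due to Bai & Zhi (2026). They show that top-$k$ selection becomes uniform sampling on equally weighted, equally sized duplicate groups, which costs a constant factor. Our losses are unbounded, hold after any pruning and any order-respecting smoothing, and have matching constructions. Tian et al. (2026) take a different route and give up the single ranking. Budget dependence in data curation has been observed by Sorscher et al. (2022) and Goyal et al. (2024), and Cohen (2015) proves a logarithmic overhead for the related problem of estimating many statistics from one sample.

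## 2 Preliminaries and Problem Setup

Throughout, a *valuation* is a monotone submodular function $v:2^{[n]}\to\mathbb R_+$ with $v(\emptyset)=0$ and $v([n])>0$. We write
$$\Delta(i\mid T)=v(T\cup\{i\})-v(T),\qquad \mathrm{OPT}_k=\max_{|T|\le k}v(T),\qquad H_j=\sum_{t=1}^j\frac1t .$$
Within a pool $U$, the LOO score of $i$ is $\Delta(i\mid U\setminus\{i\})$. Its Shapley score is its expected marginal gain in a uniformly random ordering of $U$.

**Symmetric scores.** Points $i,j$ are *interchangeable* if $v(T\cup\{i\})=v(T\cup\{j\})$ for all $T\subseteq[n]\setminus\{i,j\}$. This is an equivalence relation, whose classes we call *types*. The value of a set depends only on how many points it has of each type. A score $s\in\mathbb R^n$ is *symmetric* if it is constant on each type.

**Definition 2.1 (Pipeline).** A pipeline for $v$ consists of a retained pool $U\subseteq[n]$, a symmetric score $s$, and, for each $k\in[n]$, a random set $T_k\subseteq U$ with $|T_k|\le k$ such that
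$$s_i\ge s_j\ \Longrightarrow\ \Pr[i\in T_k]\ge\Pr[j\in T_k]\qquad(i,j\in U).\tag{1}$$
Its *ratio* is $\min_{k\in[n]}\mathbb E[v(T_k)]/\mathrm{OPT}_k$.

The pool and score are deterministic and do not depend on $k$. All three components may depend on $v$ arbitrarily. Condition (1) covers top-$k$ selection with uniform tie-breaking, proportional sampling with or without replacement, and softmax sampling with a temperature tuned to each budget.

Let $\rho_{\rm dedup}(n)$ be the infimum, over valuations on $n$ points, of the best ratio of a pipeline. Define $\rho_{\rm full}(n)$ in the same way with the restriction $U=[n]$.

**Remark 2.2 (Role of symmetry).** Without symmetry, we could rank points in greedy order and obtain ratio $1-1/e$ (Nemhauser et al., 1978). The unbounded losses below are thus the cost of giving equal credit to interchangeable points.

## 3 Even After Deduplication, Shapley and LOO Lose a Polynomial Factor

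We begin by keeping the usual scores and optimizing everything else.

**Theorem 3.1 (Deduplication does not rescue Shapley or LOO).** *Let $n\ge9$ and $r=\lfloor(n-1)^{1/3}\rfloor$. There is a coverage valuation on which every pipeline using Shapley or LOO scores, computed on $U$ or on $[n]$, has ratio at most $3/r$.*

*Proof sketch.* One excellent point overlaps with many mediocre points, each of which also has some private value. Large buyers need many of the mediocre points. Retaining them sends the excellent point to the bottom of the ranking, which hurts a buyer of one point. Appendix A has the details. □

## 4 What Can a Symmetric Score Achieve? A Self-Consistent Score Is Optimal

We next optimize the score and leave the pool intact.

**Theorem 4.1 (Optimal ratio on the full pool).**
$$\rho_{\rm full}(n)=(1+o(1))\frac{\ln\ln n}{\ln n}.$$

*Proof sketch of the impossibility.* Take $\ell\approx\ln n/\ln\ln n$ equally large types, each essential at a different budget. By (1), a type near the bottom of the ranking receives at most about a $1/\ell$ share of any budget. Appendix B.1 shows that the other types cannot always compensate. □

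To attain the bound, fix $K=n\lceil\ln n\rceil$. For a distribution $p$ on $[n]$, let $S_t$ be the set of points seen in $t$ independent draws from $p$, and put $f_t(p)=\mathbb E[v(S_t)]$. When $f_1(p)>0$, define
$$\psi_i(p)=\sum_{t=1}^{K}\frac{\mathbb E[\Delta(i\mid S_{t-1})]}{f_t(p)}.$$
Replacing each denominator by $K$ gives the distributional Shapley value of Ghorbani et al. (2020). Our version measures each gain against the value already expected at that sample size.

**Definition 4.2 (Self-consistent score).** A distribution $p$ with $f_1(p)>0$ is *self-consistent* if $\psi_i(p)\le\sum_jp_j\psi_j(p)$ for every $i$.

Equality must hold on the support of $p$. Each point is therefore sampled in proportion to the total credit $p_i\psi_i(p)$ that it earns.

**Theorem 4.3 (Proportional sampling under self-consistency).** *For $n\ge2$, every valuation has a symmetric self-consistent score. Every self-consistent $p$ satisfies*
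$$\mathbb E[v(S_k)]\ \ge\ \frac{H_j}{H_K+j}\,\mathrm{OPT}_k\qquad\text{for all }k\in[n]\text{ and }1\le j\le\lceil\ln n\rceil .$$

*Proof sketch.* Maximize $\sum_t t^{-1}\ln f_t(p)$, the area under the log–log learning curve. Its first-order condition is self-consistency. If some budget were served poorly, the points of its optimal set would earn too much credit. See Appendix B.2. □

This objective combines the harmonic weights of the Hart & Mas-Colell (1989) potential with the logarithms of proportional fairness (Kelly, 1997). The guarantee is meaningful at realistic sizes: for $n=10^9$, taking $j=11$ gives a ratio above $1/12$ at every budget.

## 5 Deduplication Reduces the Loss to Its Square Root

We now optimize the pool and the score together.

**Theorem 5.1 (Optimal ratio with deduplication).**
$$\rho_{\rm dedup}(n)=\Theta\!\left(\sqrt{\frac{\ln\ln n}{\ln n}}\right).$$

*Proof sketch.* **Impossibility.** Take $\ell=\Theta(\ln n/\ln\ln n)$ types as before, and give every point a small private value that dominates at the largest budget. If the pool retains a fraction $\theta$ of the points, the largest buyer obtains ratio about $\theta$. The buyer who needs the lowest-ranked type obtains at most about $1/(\theta\ell)$. One of these is at most $1/\sqrt\ell$.

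**Construction.** Divide the budgets into $\ell$ geometric blocks. A separate pruning procedure handles budgets that depend on few types. Among the other budgets of a block, choose an *anchor* $a$ maximizing the greedy value divided by $\sqrt a$.

Suppose the anchor's types are also demanded by about $\omega$ other anchors, and consider a budget $xa$ in its block. The anchor can reserve a $1/\omega$ share of its types and prune them to suit itself. It can also draw from a common unpruned pool, where overlap helps and yields an $x\omega/\ell$ share. The better option gives at least $\sqrt{x/\ell}$, whatever $\omega$ is. By the choice of anchor, this serves the whole block. Appendix C carries out the allocation and merges everything into one ranking. □

**Remark 5.2 (Coverage valuations).** The hard instances for Theorems 4.1 and 5.1 use terms $\min\{z,k\}$, where $z$ counts selected points of one type. Replacing each by $k(1-(1-1/k)^z)$ gives a coverage valuation and changes values by a factor of at most $e/(e-1)$. Both orders of growth therefore hold for coverage valuations too.

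## 6 Discussion

The results separate two sources of failure. The polynomial loss belongs to the Shapley and LOO formulas, and a better score removes it. The remaining loss belongs to the use of one symmetric ranking for all budgets, and no deduplication makes it constant.

These are worst-case statements about what scores can express, and we make no claim about query complexity. For coverage valuations, the objective in Theorem 4.3 is concave, so its score solves a convex program. The construction for Theorem 5.1 has large constants and tunes its sampling probabilities to each budget.

We judge interchangeability using $v$ on the original pool. Our impossibility results also apply if points that become interchangeable only after pruning must tie. Whether the square-root guarantee survives that stronger requirement is an **open question**.

## References

Anonymous. When do score-based data valuation methods work, and why? Manuscript under review, n.d.

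Y. Bai and W. Zhi. When does data value reduce to class balance? A coverage view of per-point data valuation. arXiv:2610.34801, 2026.

I. Bezáková and V. Dani. Allocating indivisible goods. *SIGecom Exchanges*, 2005.

H. Chi et al. Unifying and optimizing data values for selection via sequential decision-making. arXiv:2502.04554, 2025.

E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.

A. Ghorbani, M. Kim, and J. Zou. A distributional framework for data valuation. *ICML*, 2020.

A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

S. Goyal et al. Scaling laws for data filtering: Data curation cannot be compute agnostic. *CVPR*, 2024.

S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.

F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 1997.

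W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.

G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

L. Shapley. A value for n-person games. *Contributions to the Theory of Games II*, 1953.

D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 1993.

B. Sorscher et al. Beyond neural scaling laws: Beating power law scaling via data pruning. *NeurIPS*, 2022.

X. Tian et al. Is Data Shapley not better than random in data selection? Ask NASH. arXiv:2605.10684, 2026.

J. T. Wang et al. Rethinking Data Shapley for data selection tasks: Misleads and merits. arXiv:2405.03875, 2024.

## A Proof of Theorem 3.1

Label the points $0,\dots,n-1$ and set
$$v(T)=\frac{|T\setminus\{0\}|}{r}+\begin{cases}1,&0\in T,\\ 1-(1-1/r)^{|T|},&0\notin T.\end{cases}$$
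This is a coverage function. Point $0$ covers a whole probability space, and the other points cover independent events of probability $1/r$ together with private sets of weight $1/r$.

Let $m=|U\setminus\{0\}|$. If $m<r^2$, then $v(U)\le r+1$ while $\mathrm{OPT}_n\ge r^2$, so the ratio is at most $2/r$.

Suppose $m\ge r^2$. Every point other than $0$ has both scores at least $1/r$. If $0\in U$, its Shapley score is
$$\frac1{m+1}\sum_{t=0}^m(1-1/r)^t\le\frac r{m+1}<\frac1r,$$
and its LOO score $(1-1/r)^m$ is no larger. The same holds on $[n]$, with $n-1$ in place of $m$. By (1), $\Pr[0\in T_1]\le1/(m+1)\le1/r$, which is also true if $0\notin U$. Since $v(\{0\})=1$ and every other singleton has value $2/r$, the ratio at budget $1$ is at most $3/r$. □

## B Proofs for Section 4

### B.1 The impossibility in Theorem 4.1

Fix an integer $b\ge3$ and $\varepsilon\in(0,1)$. Put
$$\ell=\lfloor(1-\varepsilon)\ln n/\ln\ln n\rfloor,\qquad A=b\ell,\qquad k_j=(Ab^2)^j .$$
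For large $n$, we have $\ell k_\ell=n^{1-\varepsilon+o(1)}\le n$. Take disjoint sets $C_1,\dots,C_\ell$ of size $k_\ell$ and define
$$v(T)=\sum_{j=1}^\ell b^{-2j}\min\{|T\cap C_j|,k_j\}.$$
The points of each $C_j$ are interchangeable, and $\mathrm{OPT}_{k_j}\ge A^j$.

Given a pipeline with $U=[n]$, order these sets by nonincreasing score, and let $r_j\in[\ell]$ be the position of $C_j$. They have equal sizes, so (1) gives $\mathbb E|T_k\cap C_j|\le k/r_j$. Bounding each term with index $i<j$ by its maximum $A^i$ yields
$$\frac{\mathbb E[v(T_{k_j})]}{A^j}\le\frac1{A-1}+\sum_{d=0}^{\ell-j}\frac{b^{-2d}}{r_{j+d}}.\tag{2}$$

Call $j$ *helped* if $r_{j+d}\le\ell b^{-d}$ for some $1\le d\le\ell-j$. Each $d$ helps at most $\ell b^{-d}$ indices, so at most $\ell/(b-1)$ indices are helped. Some unhelped $j$ therefore has $r_j\ge\ell-\ell/(b-1)$. For this $j$, the right side of (2) is at most
$$\frac1{b\ell-1}+\frac1\ell\left(\frac{b-1}{b-2}+\frac1{b-1}\right).$$
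Let $n\to\infty$, and then let $b\to\infty$ and $\varepsilon\to0$. □

### B.2 Proof of Theorem 4.3

**Existence.** Let $\Phi(p)=\sum_{t=1}^Kt^{-1}\ln f_t(p)$, with $\ln0=-\infty$. This function is upper semicontinuous and is finite at the uniform distribution. It thus has a maximizer $p$ among symmetric distributions, and $f_1(p)>0$.

For any distribution $q$, differentiating the law of $t$ independent draws gives
$$\frac{d}{d\epsilon}f_t\big(p+\epsilon(q-p)\big)\Big|_{\epsilon=0}=t\sum_i(q_i-p_i)\,\mathbb E[\Delta(i\mid S_{t-1})].$$
Hence $\sum_i(q_i-p_i)\psi_i(p)\le0$ for every symmetric $q$. Since $p$ is symmetric, $\psi(p)$ is constant on types. Taking $q$ uniform on one type proves self-consistency.

**Guarantee.** Let $p$ be self-consistent. By submodularity, the increments $f_t-f_{t-1}=\sum_ip_i\mathbb E[\Delta(i\mid S_{t-1})]$ are nonincreasing. Consequently, for every $i$,
$$\psi_i(p)\le\sum_{t=1}^K\frac{f_t-f_{t-1}}{f_t}\le H_K,\qquad\text{and also}\qquad f_t\le\lceil t/k\rceil f_k.$$
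Let $O$ attain $\mathrm{OPT}_k$. For every set $S$, we have $\sum_{i\in O}\Delta(i\mid S)\ge\mathrm{OPT}_k-v(S)$. All terms of $\psi_i$ are nonnegative and $jk\le K$, so
$$kH_K\ge\sum_{i\in O}\psi_i(p)\ge\sum_{t=1}^{jk}\left(\frac{\mathrm{OPT}_k}{f_t}-1\right)\ge kH_j\frac{\mathrm{OPT}_k}{f_k}-jk.$$
Rearranging proves the theorem. □

The pipeline $U=[n]$, $s=p$, $T_k=S_k$ satisfies (1). Taking $j=\lceil\ln n/\ln\ln n\rceil$ gives ratio at least $(1-o(1))\ln\ln n/\ln n$, which completes Theorem 4.1.

## C Proof of Theorem 5.1

### C.1 The impossibility

For large $n$, let $\ell\ge2$ be the largest integer with $\ell^{2\ell+2}\le n$. Then $\ell=\Theta(\ln n/\ln\ln n)$. Take disjoint sets $C_1,\dots,C_\ell$ of size $m=\ell^{2\ell+1}$, with union $W$. Put $k_j=\ell^{2j}$ and
$$v(T)=\sum_{j=1}^\ell\ell^{-j}\min\{|T\cap C_j|,k_j\}+\ell^{-\ell-1}|T\cap W|.$$
Then $\mathrm{OPT}_{k_j}\ge\ell^j$ for $1\le j\le\ell+1$. Fix a pipeline and let $u=|U\cap W|$.

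If $u\le m\sqrt\ell$, then $v(U)\le2\ell^\ell+\ell^{\ell+1/2}$. The ratio at budget $k_{\ell+1}$ is at most $2/\ell+1/\sqrt\ell$.

Otherwise, let $C_j$ have the lowest score among the sets that meet $U$. By (1), each of its retained points lies in $T_{k_j}$ with probability at most $k_j/u$. The $j$th term of $v(T_{k_j})$ thus has expectation at most $\ell^j/\sqrt\ell$. The earlier terms total at most $2\ell^{j-1}$. The later terms, including the linear one, contribute at most $2\ell^{-j-1}$ per selected point, and hence at most $2\ell^{j-1}$. The ratio is at most $4/\ell+1/\sqrt\ell$. □

The rest of this appendix constructs a matching pipeline for an arbitrary valuation.

### C.2 Reduction to counts of types

Run greedy selection until it has ordered all $n$ points. Its gains are nonincreasing. Let $G(k)$ be the value of its first $k$ points, and put $V_k=G(k)/2$. Then $V_k/k$ is nonincreasing, and $G(k)\ge(1-1/e)\mathrm{OPT}_k$ (Nemhauser et al., 1978).

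For a type $C$ and an integer $0\le d\le|C|$, let $\phi_C(d)$ be the sum of the greedy gains of the first $d$ members of $C$. Extend $\phi_C$ by linear interpolation, and make it constant beyond $|C|$. It is concave and nondecreasing, with $\phi_C(0)=0$. Moreover,
$$v(T)\ge\sum_C\phi_C(|T\cap C|).\tag{3}$$
To see this, replace the members of $T$ by the earliest members of their types, which preserves $v(T)$. Add them in greedy order. By submodularity, each contributes at least its greedy gain.

Let $d_C(k)$ count the members of $C$ among the first $k$ greedy points.

**Lemma C.1 (Demand at one budget).** *For each $k\in[n]$, there is a probability distribution $\mu_k$ on types such that*
$$\phi_C(z)\ge V_k\min\{\mu_k(C),z/k\}\qquad(z\ge0).\tag{4}$$
*If $\mu_k(C)>0$, then also $1\le d_C(k)\le2k\mu_k(C)$ and $\phi_C(d_C(k))\ge V_k\mu_k(C)$.*

*Proof.* Write $d_C=d_C(k)$, so that $\sum_Cd_C=k$ and $\sum_C\phi_C(d_C)=2V_k$. Keep the types with $d_C\ge1$ and $\phi_C(d_C)\ge V_kd_C/k$. The other types contribute at most $V_k$, so the kept total $Z$ lies in $[V_k,2V_k]$. Set $\mu_k(C)=\phi_C(d_C)/Z$ on kept types and $0$ elsewhere. The last two claims follow from the bounds on $Z$. For a kept type, (4) follows from concavity when $z\le d_C$ and from monotonicity otherwise. □

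A *plan* $P$ is an ordered list of distinct types with integer sizes $1\le m_C\le|C|$. For real $k\ge0$, define
$$\operatorname{Val}_P(k)=\max\sum_C\phi_C(m_Cy_C),$$
where the *rates* $y_C\in[0,1]$ are nonincreasing along the list and have *cost* $\sum_Cm_Cy_C\le k$. By concavity, $\operatorname{Val}_P(\lambda k)\ge\lambda\operatorname{Val}_P(k)$ for $0\le\lambda\le1$.

**Lemma C.2 (From plans to a pipeline).** *Given four plans on disjoint families of types, there is a pipeline with $\mathbb E[v(T_k)]\ge\frac18\max_i\operatorname{Val}_{P_i}(2k)$ for all $k\in[n]$.*

*Proof.* Let $M(C)$ be the cumulative size through $C$ in its own plan. Merge the lists by increasing $M$, and call the result $P$. The types with $M(C)\le\tau$ have total size at most $4\tau$.

Feasible rates for $P_i$ at budget $2k$ can be written as
$$y_C=\sum_{D\in P_i}\lambda_D\mathbf 1\{M(C)\le M(D)\},$$
with $\lambda_D\ge0$, $\sum_D\lambda_D\le1$ and $\sum_D\lambda_DM(D)\le2k$. The same formula gives rates on $P$ of cost at most $8k$. Hence $\operatorname{Val}_P(k)\ge\operatorname{Val}_{P_i}(2k)/8$.

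Retain $m_C$ points of each listed type, and give the types scores that strictly decrease along $P$. Give all unlisted types a common lower score. For budget $k$, take optimal rates and use systematic sampling (Madow, 1949). Assign the retained points consecutive half-open intervals of lengths $y_C$ inside $[0,k)$, one type after another. Select a point if its interval meets $\theta+\mathbb Z$, where $\theta$ is uniform on $[0,1)$.

At most $k$ points are selected. The inclusion probabilities are the $y_C$, so (1) holds. The count from $C$ has mean $m_Cy_C$ and equals its floor or ceiling. By (3) and linear interpolation, $\mathbb E[v(T_k)]\ge\operatorname{Val}_P(k)$. □

### C.3 Two allocation lemmas

**Lemma C.3 (Geometric pruning).** *For every family $\mathcal F$ of types and integer $Q\ge1$, there is one plan using only types in $\mathcal F$ such that:*

1. *$\operatorname{Val}(2Qz)\ge\phi_C(z)/2$ for all $C\in\mathcal F$ and $z>0$.*
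2. *If $|\mathcal F|\le Q^2$, then $\operatorname{Val}\big(2\sum_{C\in\mathcal F}z_C\big)\ge\frac1{4Q}\sum_{C\in\mathcal F}\phi_C(z_C)$ for all $z_C\ge0$.*

*Proof.* Process the powers of two $1\le\sigma\le n$ in decreasing order. Among the unlisted types in $\mathcal F$ with $|C|\ge\sigma$, give size $\sigma$ to the $Q$ with the largest $\phi_C(\sigma)$, or to all if there are fewer. List the chosen types by increasing size. Call the types of size at most $\sigma$ *prefix $\sigma$*. Putting rate $\eta$ on this prefix costs at most $2Q\sigma\eta$.

Given $C$ and $z>0$, let $\sigma$ be the largest power of two not exceeding $\max\{1,\min\{z,|C|\}\}$, and let $\lambda=\min\{1,z\}$. Then
$$\sigma\le|C|,\qquad\lambda\sigma\le z,\qquad\lambda\phi_C(\sigma)\ge\phi_C(z)/2.$$
Call $C$ *available* if it is listed with $m_C\ge\sigma$, and *displaced* otherwise. A displaced type was passed over at step $\sigma$. Thus exactly $Q$ types $D$ have size $\sigma$, and each satisfies $\phi_D(\sigma)\ge\phi_C(\sigma)$.

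For part 1, put rate $\lambda\sigma/m_C$ on prefix $m_C$ if $C$ is available. Put rate $\lambda$ on prefix $\sigma$ if it is displaced. Either choice costs at most $2Qz$ and has value at least $\lambda\phi_C(\sigma)$.

For part 2, ignore the types with $z_C=0$, and define $\sigma_C,\lambda_C$ from $z_C$. Consider two choices of rates.

- For every available $C$, add rate $\lambda_C\sigma_C/(Qm_C)$ on prefix $m_C$, and cap the sums at $1$. The cost is at most $2\sum_Cz_C$. Each available $C$ contributes at least $\lambda_C\phi_C(\sigma_C)/Q$.
- For every displaced $C$, add rate $\lambda_C/Q^2$ on prefix $\sigma_C$. These rates sum to at most $1$ and cost at most $2\sum_Cz_C$. Apply $\phi_D(\sigma y_D)\ge y_D\phi_D(\sigma)$ to the $Q$ types of each relevant size $\sigma$. The total value is at least $\sum_{C\text{ displaced}}\lambda_C\phi_C(\sigma_C)/Q$.

The better choice proves the claim. □

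The second lemma is the standard rounding of fractional assignments.

**Lemma C.4 (Shmoys & Tardos, 1993; Bezáková & Dani, 2005).** *Let $u_{aC},\xi_{aC}\ge0$, with $\sum_a\xi_{aC}\le1$ for every $C$. There are disjoint sets $E_a\subseteq\{C:\xi_{aC}>0\}$ such that*
$$\sum_{C\in E_a}u_{aC}\ge\sum_C\xi_{aC}u_{aC}-\max_{C:\,\xi_{aC}>0}u_{aC}.$$

### C.4 The construction

Fix an absolute constant $L_0\ge8$ such that $2L^4e^{-L/4608}<1$ for all $L\ge L_0$. Let $L\ge L_0$ be the smallest integer with $L^4\ge1+\log_Ln$, and put $R=L^2$. Then
$$R=O\big(\sqrt{\ln n/\ln\ln n}\big).$$
The budgets in $[n]$ fall into at most $R^2$ *blocks* $[L^j,L^{j+1})$. We will construct four plans on disjoint families of types such that
$$\max_i\operatorname{Val}_{P_i}(2k)\ge\frac{V_k}{768R}\qquad\text{for all }k\in[n].\tag{5}$$

**Step 1: budgets that depend on few types.** Call $k$ *concentrated* if some type has $\mu_k(C)\ge1/L$. In each block containing a concentrated budget, take the smallest one and choose a type witnessing this property. Let $\mathcal F$ be the family of chosen types, so $|\mathcal F|\le R^2$. Let $P_1$ be the plan of Lemma C.3 for $\mathcal F$ with $Q=R$.

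Suppose $k$ is concentrated. Let $k_0\le k$ and $C$ be the budget and type chosen in its block. Since $k/k_0\le L$, part 1 of Lemma C.3 and (4) give
$$\operatorname{Val}_{P_1}(2k)\ge\frac{\phi_C(k/R)}2\ge\frac{V_{k_0}}2\min\left\{\frac1L,\frac{k}{Rk_0}\right\}=\frac{V_{k_0}k}{2Rk_0}\ge\frac{V_k}{2R}.$$
Suppose instead that $\mu_k(\mathcal F)\ge1/2$. Part 2 with $z_C=k\mu_k(C)$, together with (4), gives $\operatorname{Val}_{P_1}(2k)\ge V_k/(8R)$.

In both cases (5) holds. Call all remaining budgets *diffuse*.

**Step 2: anchors and overlap.** In each block containing diffuse budgets, choose as its *anchor* a diffuse budget $a$ maximizing $V_a/\sqrt a$. Let $\nu_a$ equal $\mu_a$ outside $\mathcal F$ and $0$ on $\mathcal F$. Its total mass lies in $(1/2,1]$, and each of its atoms is below $1/L$. Put $\pi=\sum_a\nu_a$, which has total mass at most $R^2$.

Let $\omega_a$ be a $\nu_a$-weighted median of $\pi(C)/\nu_a(C)$. Both of the following subsets of the support of $\nu_a$ then have $\nu_a$-mass at least $1/4$:
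$$A_a=\{C:\pi(C)\ge\omega_a\nu_a(C)\},\qquad B_a=\{C:\pi(C)\le\omega_a\nu_a(C)\}.$$
Since $\pi\ge\nu_a$ and $\omega_a/4\le\pi(A_a)\le R^2$, we have $1\le\omega_a\le4R^2$.

Split $B_a$ into the types with $\nu_a(C)\ge1/(64\omega_a)$ and the rest. Choose a part $B'_a$ of mass at least $1/8$. Call $a$ *coarse* if this is the first part, and *fine* otherwise.

**Step 3: dividing the types.** Color the types outside $\mathcal F$ independently and uniformly with colors $2,3,4$. For each anchor, we require $\nu_a$-mass at least $1/32$ on each of two sets:

- the types in $A_a$ of color $2$;
- the types in $B'_a$ of color $3$ if $a$ is coarse, or of color $4$ if $a$ is fine.

Each mass has expectation at least $1/24$, and $\sum_C\nu_a(C)^2\le1/L$. By Hoeffding's inequality, each requirement fails with probability at most $\exp(-2L/96^2)=e^{-L/4608}$. There are at most $2L^4$ requirements, so some coloring satisfies them all. Fix such a coloring.

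In Steps 4–7, $k$ is a diffuse budget, $a$ is the anchor of its block, and $x=k/a\in(1/L,L)$. The plans themselves do not depend on $k$.

**Step 4: the common pool.** Let $P_2$ list all color-2 types at full size, by nonincreasing $\pi(C)/|C|$. The rates $y_C=\min\{1,k\pi(C)/(R^2|C|)\}$ cost at most $k$ and obtain $\phi_C(k\pi(C)/R^2)$ from type $C$. Applying (4) at budget $a$ to the color-2 types in $A_a$ gives
$$\operatorname{Val}_{P_2}(k)\ge\frac{V_a}{32}\min\left\{1,\frac{x\omega_a}{R^2}\right\}.\tag{6}$$

**Step 5: coarse anchors.** Let $P_3$ be the plan of Lemma C.3 for the color-3 types with $Q=1$. If $a$ is coarse, some color-3 type $C$ has $\nu_a(C)\ge1/(64\omega_a)$. Part 1 of the lemma and (4) give
$$\operatorname{Val}_{P_3}(2k)\ge\frac{\phi_C(k)}2\ge\frac{V_a}{128}\min\left\{\frac1{\omega_a},x\right\}.\tag{7}$$

**Step 6: fine anchors.** For each fine anchor $b$ and color-4 type $C\in B'_b$, set $\xi_{bC}=\nu_b(C)/\pi(C)\ge1/\omega_b$. Set all other entries to zero, so that $\sum_b\xi_{bC}\le1$. Lemma C.4 with $u_{bC}=\nu_b(C)$ gives disjoint families $E_b$ with
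$$\nu_b(E_b)\ge\frac1{32\omega_b}-\frac1{64\omega_b}=\frac1{64\omega_b}.$$
Replace $E_b$ by a minimal subfamily satisfying this bound. Its atoms are below $1/(64\omega_b)$, so now $\nu_b(E_b)\le1/(32\omega_b)$.

Give each $C\in E_b$ size $m_C=d_C(b)$, and put $\tau_b=b/\omega_b$. By Lemma C.1,
$$\sum_{C\in E_b}m_C\le\tau_b,\qquad\sum_{C\in E_b}\phi_C(m_C)\ge\frac{V_b}{64\omega_b}.$$
Let $P_4$ list the families $E_b$ by increasing $\tau_b$.

If $\tau_b\in(\tau/2,\tau]$, then $b\in(\tau/2,4L^4\tau]$. The endpoints of this interval have ratio $8L^4\le L^5$, so it meets at most six blocks and contains at most six anchors. Summing over $\tau=\tau_a,\tau_a/2,\dots$ shows that, for fine $a$, the prefix through $E_a$ has size at most $12\tau_a$. Putting rate $\min\{1,k/(12\tau_a)\}$ on this prefix gives
$$\operatorname{Val}_{P_4}(k)\ge\frac{V_a}{768}\min\left\{\frac1{\omega_a},x\right\}.\tag{8}$$

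**Step 7: balancing the two options.** Since $1/L<x<L$ and $R=L^2$, we have $\sqrt x/R\le\min\{1,x\}$.

If $\omega_a\ge R/\sqrt x$, the minimum in (6) is at least $\sqrt x/R$. Otherwise $1/\omega_a>\sqrt x/R$, and the same is true of the minimum in (7) or (8), whichever applies. The choice of anchor gives $V_a\sqrt x\ge V_k$. This proves (5) for diffuse budgets.

Lemma C.2 now yields a single pipeline with
$$\mathbb E[v(T_k)]\ge\frac{1-1/e}{12288\,R}\,\mathrm{OPT}_k\qquad\text{for every }k\in[n].$$
Together with Appendix C.1, this proves Theorem 5.1. □
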